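# SUBSTITUTABILITY UNDER FOUR PRICE PARAMETERS CHARACTERIZES M$^\natural$-CONVEX FUNCTIONS WITH DOMAINS BOUNDED BELOW

Claude

*Autonomous unpublished manuscript*

**Abstract** Farooq and Tamura proved that a set function is M$^\natural$-convex exactly when all of its linear perturbations are substitutable, and Farooq and Shioura extended this to bounded domains in the integer lattice. With $n$ commodities, these theorems use an $n$-dimensional space of prices. We show that, for effective domains bounded below, one explicit space of dimension at most four suffices for every $n$. Four is best possible for $n\ge7$, even for set functions. For domains with a least element and $n\ge3$, we determine all linear spaces of prices that suffice; their smallest dimension is three.

**Keywords:** Discrete optimization, game theory, substitutability, neighborly polytope

## 1. Introduction

M$^\natural$-convex functions, defined by Murota and Shioura [13], link discrete convex analysis [10] with the economics of indivisible commodities. Fujishige and Yang [6] identified M$^\natural$-concavity of a set function with the gross substitutability of Kelso and Crawford [7], and Murota and Tamura [15] treated several units of each commodity. Lang and Yang [8] recently obtained equivalences of this kind for other unimodular systems of exchanges. A survey is given in [11].

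In matching theory, substitutability describes the reaction of an agent to a change of quotas at fixed prices (Roth [17], Sotomayor [19]). Let $V$ be a set of $n\geq1$ commodities and $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ a cost function. For a quota $z\in\mathbf Z^V$, let $C_f(z)$ be the set of minimizers of $f$ among the vectors $x\le z$ of finite cost. Writing $\wedge$ and $\vee$ for the componentwise minimum and maximum, we consider two properties from [4]. Each concerns all quotas $z_1\ge z_2$ for which $C_f(z_1)$ and $C_f(z_2)$ are nonempty.

(SC$^1$) Every $x_1\in C_f(z_1)$ admits an $x_2\in C_f(z_2)$ with $z_2\wedge x_1\le x_2$.

(SC$^2$) Every $x_2\in C_f(z_2)$ admits an $x_1\in C_f(z_1)$ with $z_2\wedge x_1\le x_2$.

Both express that tightening quotas gives a producer no reason to abandon a unit that is still permitted. They are weaker than M$^\natural$-convexity, so one also varies the prices. Put $f[p](x)=f(x)+\langle p,x\rangle$. For a linear subspace $L\subseteq\mathbf R^V$ and $i=1,2$, define:

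(SC$^i_L$) $f[p]$ has property (SC$^i$) for all $p\in L$.

Farooq and Tamura [4, Theorem 3.1] showed that, for set functions and $L=\mathbf R^V$, each of these two properties is equivalent to M$^\natural$-convexity. Farooq and Shioura [3] proved the same for every function with a bounded effective domain. To our knowledge, theirs is the strongest earlier form of the theorem. In both results the $n$ prices vary independently.

The purpose of this paper is to find how many price parameters are needed. Number the commodities $1,\dots,n$. We prove that a function whose effective domain is nonempty and bounded below is M$^\natural$-convex if and only if $f[p]$ satisfies (SC$^1$) for all prices of the form
$$p(v)=\gamma_1v+\gamma_2v^2+\gamma_3v^3+\gamma_4v^4 .$$
The same holds for (SC$^2$) once $1,\dots,n$ are replaced by rationally independent numbers. For $n\ge7$, no space of dimension three works, even for set functions. If the effective domain has a least element, as it does for real-valued set functions, then the prices $\gamma_0+\gamma_1v+\gamma_2v^2$ suffice for both properties. For that class and $n\geq3$ we characterize all spaces $L$ that work. The theorems of [3, 4] follow from the case $L=\mathbf R^V$ of Theorem 4.1.

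## 2. M$^\natural$-Convexity

We collect the facts needed later. Let $V_0=V\cup\{0\}$, let $\chi_v$ be the unit vector of $v\in V$, and let $\chi_0$ be the zero vector. Every price vector $p$ is extended to $V_0$ by $p(0)=0$. The *size* of $x$ is $|x|=\sum_{v\in V}x(v)$. The sets of positive and negative coordinates of $x$ are $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$. The effective domain $\mathrm{dom}f=\{x\mid f(x)<+\infty\}$ is always assumed nonempty, and $f$ is a *set function* if $\mathrm{dom}f\subseteq\{0,1\}^V$. M$^\natural$-convexity is the following property.

(M$^\natural$-EXC) Whenever $x,y\in\mathrm{dom}f$ and $u\in\mathrm{supp}^+(x-y)$, some $v\in\mathrm{supp}^-(x-y)\cup\{0\}$ satisfies
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

It is preserved by adding a linear function, by the reflection $x\mapsto z-x$, and by restriction to a box meeting $\mathrm{dom}f$. A sum of univariate convex functions of $\sum_{v\in S}x(v)$, with $S$ ranging over a laminar family, is M$^\natural$-convex [10, Chapter 6].

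Put $\tilde x=(-|x|,x)\in\mathbf Z^{V_0}$. By [13], an M$^\natural$-convex function satisfies the exchange inequality for every $u\in\mathrm{supp}^+(\tilde x-\tilde y)$ with some $v\in\mathrm{supp}^-(\tilde x-\tilde y)$. Call two vectors *adjacent* if they differ by $\chi_u-\chi_v$ for distinct $u,v\in V_0$. Connectedness of a set of vectors refers to this adjacency. An M$^\natural$-convex function therefore has the following properties.

(M1) For all $x\in\mathbf Z^V$ and $a,b,c,e\in V_0$,
$$\begin{aligned}f(x+\chi_a+\chi_b)+f(x+\chi_c+\chi_e)\ge\min\{&f(x+\chi_a+\chi_c)+f(x+\chi_b+\chi_e),\\ &f(x+\chi_a+\chi_e)+f(x+\chi_b+\chi_c)\}.\end{aligned}$$

(M2) If $x,y\in\mathrm{dom}f$ and $|x|<|y|$, then $x+\chi_u\in\mathrm{dom}f$ for some $u\in V$. In particular, all maximal elements of $\mathrm{dom}f$ have the same size.

(M3) $\mathrm{dom}f$ is connected, and so is the set of its elements of any given size.

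Property (M1) says that the minimum of the three sums, possibly $+\infty$, is attained at least twice. Its inequality is automatic when $\{a,b\}\cap\{c,e\}\ne\emptyset$.

**Theorem 2.1** ([15]; see [10, Theorem 6.24]) *A function $f$ is M$^\natural$-convex if and only if, for all $p\in\mathbf R^V$ and $x,y\in\mathrm{dom}f$ with $f[p](y)<f[p](x)$, there are $u\in\mathrm{supp}^+(x-y)\cup\{0\}$ and $v\in\mathrm{supp}^-(x-y)\cup\{0\}$ with $f[p](x-\chi_u+\chi_v)<f[p](x)$.*

**Theorem 2.2** ([5]; see [4, Lemma 3.1]) *If $f$ is M$^\natural$-convex and $\mathrm{dom}f$ is bounded, then* (SC$^1$) *and* (SC$^2$) *hold.*

Theorem 2.2 also covers domains bounded below, since we may restrict $f$ to $\{x\le z_1\}$.

The next lemma is a variant of the local exchange theorem of Murota [10, Theorem 6.4] and Shioura [18]. Its proof deforms paths, as in Maurer's work on basis graphs [9].

**Lemma 2.1** *If $\mathrm{dom}f$ is connected and $f$ satisfies* (M1), *then $f$ is M$^\natural$-convex.*

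**Proof.** Fix distinct $x,y\in\mathrm{dom}f$ and put $\rho(x')=\frac12\|\tilde x'-\tilde y\|_1$. Let $g$ be either $\rho$ or $f[p]$. Among the shortest paths $x=x_0,\dots,x_m=y$ in $\mathrm{dom}f$, take one minimizing $\sum_jg(x_j)$.

For $0<j<m$, the points $x_{j-1}$ and $x_{j+1}$ are neither equal nor adjacent. So (M1) gives $x',x''\in\mathrm{dom}f$, each adjacent to both of them, with
$$g(x')+g(x'')\le g(x_{j-1})+g(x_{j+1}).$$
For $g=\rho$ this holds because $\tilde x',\tilde x''$ lie coordinatewise between $\tilde x_{j-1},\tilde x_{j+1}$ and have the same sum. By the choice of the path, $2g(x_j)\le g(x_{j-1})+g(x_{j+1})$. Hence $g(y)<g(x)$ implies $g(x_1)<g(x)$.

With $g=\rho$, induction shows that shortest paths from $x$ to $y$ have length $\rho(x)$. The first step of any such path thus leads to $x-\chi_u+\chi_v$ with $u\in\mathrm{supp}^+(\tilde x-\tilde y)$ and $v\in\mathrm{supp}^-(\tilde x-\tilde y)$. With $g=f[p]$ we obtain the condition of Theorem 2.1. ■

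## 3. Spaces of Prices

In this section we introduce two conditions on $L$ and give examples in which $L$ fails to detect a violation of M$^\natural$-convexity.

Call $F\subseteq V_0$ a *face* if it is the set of minimizers on $V_0$ of some $w\in L$. Let $\pi$ be the orthogonal projection onto $L$, and let $\Pi$ be the convex hull of the points $\pi(\chi_v)$, $v\in V_0$. Since $w(v)=\langle w,\pi(\chi_v)\rangle$, our faces are the index sets of the nonempty faces of $\Pi$. The two conditions are:

(N1) $\{0\}$ and all sets $\{0,v\}$ with $v\in V$ are faces.

(N2) All subsets of $V_0$ with one or two elements are faces.

Under (N1) the points $\pi(\chi_v)$ are distinct vertices of $\Pi$, and we identify them with their indices. Condition (N2) says in addition that $\Pi$ is 2-neighborly. Neighborliness of projected simplices also governs sparse recovery [1]. Both conditions survive the restriction of $L$ to a nonempty subset of $V$. For the standard facts on polytopes used below, see [20].

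**Example 3.1** Let $t_v$ $(v\in V)$ be distinct nonzero reals. Define
$$L_3=\{(\gamma_0+\gamma_1t_v+\gamma_2t_v^2)_{v\in V}\},\qquad L_4=\{(\gamma_1t_v+\gamma_2t_v^2+\gamma_3t_v^3+\gamma_4t_v^4)_{v\in V}\},$$
with arbitrary real coefficients. The polynomials $1$ and $(t-t_v)^2$ show that $L_3$ satisfies (N1). With $t_0=0$, the polynomials $(t-t_u)^2(t-t_v)^2-t_u^2t_v^2$ show that $L_4$ satisfies (N2); this is the classical argument for cyclic polytopes. If the $t_v$ are linearly independent over the rationals, then $L_4^\perp\cap\mathbf Z^V=\{0\}$.

**Example 3.2** Let $m\ne0$ be an integer vector orthogonal to $L$, and let $f$ be $0$ on $\{0,2m\}$ and $+\infty$ elsewhere. For $p\in L$, the function $f[p]$ is constant on its domain, so (SC$^2_L$) holds with $x_1=x_2$. By (M3), $f$ is not M$^\natural$-convex.

In the next two examples, and in Section 4, we use the reflection $h(y)=f(z-y)$ for a fixed $z$. Then $f[-q](z-y)$ and $h[q](y)$ differ by a constant. Quotas $z_1\ge z_2$ become lower bounds $l_1\le l_2$ on $y$, where $l_i=z-z_i$, and $z_2\wedge x_1\le x_2$ becomes
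$$y_2\le y_1\vee l_2.\tag{3.1}$$
If $\mathrm{dom}\,h$ consists of nonnegative vectors, it is enough to consider $l_1\ge0$. In both examples $z=(1,\dots,1)$.

**Example 3.3** *If $n\ge3$ and* (N1) *fails, then some real-valued function on $\{0,1\}^V$ satisfies* (SC$^1_L$) *and* (SC$^2_L$) *but is not M$^\natural$-convex.*

Some $\{0,k\}$ with $k\in V$ is not a face, since otherwise the sum of the corresponding vectors $w$ would show that $\{0\}$ is a face too. On $\{0,1\}^V$ let $g_0(y)=|y|^2$, and let $g$ agree with $g_0$ except that $g(\chi_k)=0$. For distinct $i,j,k$, the three sums in (M1) with $x=0$ and indices $i,j,k,0$ are $4,5,5$. Thus $g$ is not M$^\natural$-convex. Its restriction to each set $\{y\ge\chi_v\}$ is a convex function of $|y|$ on a box, and so is M$^\natural$-convex.

By Gordan's theorem of the alternative, there is a nonzero $\alpha\in L^\perp$ with $\alpha(v)\ge0$ for $v\ne k$. The form $\langle\alpha,\cdot\rangle$ is bounded below on
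$$R=\{q\mid -2n\le q(k)\le0,\ \ q(v)\ge-4\ \ (v\ne k)\}.$$
Hence $r+L$ misses $R$ if $r=-T\alpha$ with $T$ large. Put $h=g[r]$. We must check both properties for $g[q]$ with $q\in r+L$.

Suppose that $\chi_k$ minimizes $g[q]$. Comparison with $0$ and $\chi_k+\chi_v$ gives $q(k)\le0$ and $q(v)\ge-4$ for $v\neq k$, so $q(k)<-2n$. Under every lower bound, all minimizers then have $y(k)=1$. Theorem 2.2 for the restriction to $\{y\ge\chi_k\}$ gives both properties.

Suppose that $\chi_k$ does not minimize $g[q]$. The case $l_1\ne0$ is covered by the restrictions above, so let $l_1=0\ne l_2$. The functions $g[q]$ and $g_0[q]$ have the same minimizers under $l_1$. They also have the same minimizers under $l_2$, unless $l_2=\chi_k$ and $\chi_k$ is a minimizer of $g[q]$ under this bound. In that case $y_2=\chi_k$ satisfies (3.1) with every $y_1$, and every other minimizer $y_2$ of $g[q]$ also minimizes $g_0[q]$ under $l_2$. Both properties now follow from Theorem 2.2 for $g_0[q]$.

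**Example 3.4** *If $n\ge7$ and $\dim L\le3$, then some set function satisfies* (SC$^1_L$) *and* (SC$^2_L$) *but is not M$^\natural$-convex.*

By Example 3.3 we may assume (N1). The graph of $\Pi$ is planar and $0$ is joined to every other vertex. Deleting $0$ leaves an outerplanar graph, which is 3-colorable. So there is a three-element set $I=\{i,j,k\}\subseteq V$ no pair of which is a face.

On $\{y\in\{0,1\}^V\mid |y|\le2\}$, let $g$ be $1$ at $\chi_i+\chi_k$ and $\chi_j+\chi_k$, and $0$ at the other points. Let $g$ be $+\infty$ outside this set. It violates (M1) at $x=0$ with indices $i,j,k,0$. Put $h=g[r]$, where $r=T(\chi_i+\chi_j+\chi_k)$.

For $q\in r+L$ let $\mu=\min_{s\in V_0}q(s)$. We claim that, if $T$ is large, then for every such $q$ at most one $u\in I$ has $q(u)\le\mu+1$. Fix distinct $u,v\in I$. As $\{u,v\}$ is not a face, Gordan's theorem gives a nonzero affine dependence $\alpha\in\mathbf R^{V_0}$ of the vertices of $\Pi$ that is nonnegative outside $\{u,v\}$. Three vertices are affinely independent, so $\alpha$ is not supported in $I$, and therefore $\sum_{s\in I}\alpha(s)<0$. If $q(u),q(v)\le\mu+1$, then
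$$T\sum_{s\in I}\alpha(s)=\sum_{s\in V_0}\alpha(s)(q(s)-\mu)\ge-|\alpha(u)|-|\alpha(v)|.$$
This is false for large $T$, which proves the claim.

Given $q$, take distinct $u,v\in I$ with $q(u),q(v)>\mu+1$. Obtain $g'$ from $g$ by switching the value at $\chi_u+\chi_v$ between $0$ and $1$. On its domain, $g'(y)=\max\{0,\sum_{s\in S}y(s)-1\}$, where $S$ is $I$, $\{i,k\}$ or $\{j,k\}$. Hence $g'$ is M$^\natural$-convex.

Under a lower bound of size at most one, $\chi_u+\chi_v$ minimizes neither $g[q]$ nor $g'[q]$, because one of $u,v$ can be replaced by an index of price $\mu$ at a strict gain. Under a larger lower bound at most one point is feasible. So $g[q]$ and $g'[q]$ always have the same minimizers, and Theorem 2.2 applies.

The geometric facts needed for the positive results are as follows.

**Lemma 3.1** *Assume* (N1).

(a) *If $F$ is a face with at most three elements and $b\in F$, then the differences $q(v)-q(b)$, $v\in F\setminus\{b\}$, can be prescribed arbitrarily by a choice of $q\in L$.*

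(b) *The graph $G$ on $V$, in which distinct $b,c$ are joined when $\{0,b,c\}$ is a face, is connected.*

(c) *Assume also* (N2). *Let $E$ be a set of two-element subsets of $V$ such that every three-element face contained in $V$ includes an even number of members of $E$. Then every closed walk in the complete graph on $V$ traverses members of $E$ an even number of times.*

**Proof.** (a) At most three vertices of a polytope are affinely independent.

(b) A two-dimensional face containing a vertex that is joined to all others must be a triangle. Hence $G$ is the graph of the vertex figure of $\Pi$ at $0$, and the graph of a polytope is connected.

(c) Order the vertices by a generic linear functional that is largest at $0$. Let $v$ be the highest vertex of a nontrivial closed walk. In the vertex figure at $v$, the vertices lower than $v$ correspond to the vertices in an open half-space, and these induce a connected subgraph. All two-dimensional faces of $\Pi$ are triangles. So, for each passage $u,v,u'$ of the walk, there are vertices $u=u_0,\dots,u_m=u'$ lower than $v$ such that every $\{v,u_j,u_{j+1}\}$ is a face. None of them is $0$. Replacing the passage by $u_0,\dots,u_m$ preserves the parity. This eliminates $v$, and induction on the highest vertex finishes the proof. ■

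## 4. Characterizations of M$^\natural$-Convexity by Few Prices

We now show that substitutability on $L$ forces M$^\natural$-convexity. Let $\mathrm{dom}f$ be bounded below, and assume one of the following.

(H1) (N1) holds, $\mathrm{dom}f$ has a least element, and $f$ satisfies (SC$^1_L$) or (SC$^2_L$).

(H2) (N2) holds and $f$ satisfies (SC$^1_L$).

(H3) (N2) holds, $L^\perp\cap\mathbf Z^V=\{0\}$, and $f$ satisfies (SC$^2_L$).

Throughout Lemmas 4.1–4.6, suppose for a contradiction that $f$ is not M$^\natural$-convex. Since $\mathrm{dom}f$ is bounded below, there is a minimal $z$ such that the restriction of $f$ to $\{x\le z\}$ violates (M$^\natural$-EXC). Let $h(y)=f(z-y)$ for $y\ge0$, and $h(y)=+\infty$ otherwise. Put
$$D=\mathrm{dom}\,h,\qquad D_v=\{y\in D\mid y(v)\ge1\}.$$
The set $D$ is finite. Delete from $V$ all $v$ with $D_v=\emptyset$ and restrict $L$ accordingly; the assumptions on $L$ persist. By the minimality of $z$, **the restriction of $h$ to each $D_v$ is M$^\natural$-convex**, while $h$ is not.

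Apply either substitutability property to the quotas $z$ and $z-\chi_v$. For all $q\in L$ and $v\in V$, we obtain a minimizer $y$ of $h[q]$ on $D$ and a minimizer $y'$ of $h[q]$ on $D_v$ such that
$$y'\le y\vee\chi_v.\tag{4.1}$$

For $u,v\in V_0$, write $d(u,v)=h(\chi_u+\chi_v)$ and $d_q(u,v)=d(u,v)+q(u)+q(v)$. A quadruple $(a,b\mid c,e)$ with entries in $V_0$ is *bad* if
$$d(a,b)+d(c,e)<\min\{d(a,c)+d(b,e),\ d(a,e)+d(b,c)\}.$$
In that case the left side is finite and $\{a,b\}\cap\{c,e\}=\emptyset$, although $a=b$ or $c=e$ is possible. Badness is unaffected by interchanging the two pairs or the entries of a pair. Our plan is to show that $D$ is connected and that no quadruple is bad.

The first lemma uses large prices to isolate a few coordinates. This device is common when all prices are available (see, e.g., [14]). Here it can be applied only to faces. For a face $F\ni0$, let $D^F$ be the set of $y\in D$ that vanish outside $F$, and let $D^F_v$ be the set of $y\in D_v$ that agree with $\chi_v$ outside $F$.

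**Lemma 4.1** (a) *Let $F\ni0$ be a face with $D^F\ne\emptyset$, and let $q\in L$ and $v\in V$. Then* (4.1) *holds for some minimizer $y$ of $h[q]$ on $D^F$ and some minimizer $y'$ of $h[q]$ on $D_v^F$.*

(b) *If $c\in V_0$, $\chi_c\in D$ and $v\in V\setminus\{c\}$, then $\chi_v\in D$ or $\chi_v+\chi_c\in D$.*

(c) *If $(a,b\mid c,e)$ is bad and $\{b,c,e\}$ is a face, then there is $q\in L$ with*
$$d_q(a,b)<\min\{d_q(a,c),d_q(a,e)\},\qquad d_q(c,e)<\min\{d_q(b,c),d_q(b,e)\}.\tag{4.2}$$

**Proof.** (a) Take $w\in L$ that is zero on $F$ and positive elsewhere. For large $M$, the minimizers of $h[q+Mw]$ on $D$ are those of $h[q]$ on $D^F$. The vector $y'$ given by (4.1) for $q+Mw$ lies in $D_v^F$, and $\langle w,\cdot\rangle$ is constant on that set.

(b) Apply (a) to $F=\{0,c\}$. If $c\ne0$, take $q(c)$ so large that $y\le\chi_c$. In either case $y'\le\chi_c+\chi_v$.

(c) The inequalities (4.2) read
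$$\begin{aligned}d(a,b)-d(a,c)&<q(c)-q(b)<d(b,e)-d(c,e),\\ d(a,b)-d(a,e)&<q(e)-q(b)<d(b,c)-d(c,e).\end{aligned}$$
Both intervals are nonempty by badness, and they coincide if $c=e$. Use Lemma 3.1(a). ■

**Lemma 4.2** *If $a,b\in V$, $c\in V_0$ and $F=\{0,b,c\}$ is a face, then $(a,b\mid c,0)$ is not bad.*

**Proof.** Suppose that it is bad, and take $q$ as in (4.2) with $e=0$. Choose $r\in L$ with $r(b)=1$ and $r(c)=0$, and put $h_\lambda=h[q+\lambda r]$ for $\lambda\ge0$. Then
$$h_\lambda(\chi_c)<\min\{h_\lambda(\chi_b),\ h_\lambda(\chi_b+\chi_c)\}.\tag{4.3}$$

First, no minimizer $y$ of $h_\lambda$ on $D^F$ has $y(b)=1$. Indeed, (4.3) excludes $y=\chi_b$. Any other such $y$ has $c\ne0$ and $y\ge\chi_b+\chi_c$. Then (M$^\natural$-EXC) in $D_c$ gives
$$h_\lambda(y)+h_\lambda(\chi_c)\ge h_\lambda(y-\chi_b)+h_\lambda(\chi_b+\chi_c),$$
and so $h_\lambda(y-\chi_b)<h_\lambda(y)$ by (4.3).

Next, every minimizer of $h_0$ on $D^F$ has $y(b)=0$. Otherwise let $\lambda^*\ge0$ be the largest $\lambda$ for which some minimizer has $y(b)\ge1$. It exists because $D^F$ is finite and contains $\chi_c$. For $\lambda>\lambda^*$, Lemma 4.1(a) with $v=b$ gives a minimizer $y'$ of $h_\lambda$ on $D_b^F$ with $y'(b)=1$. By finiteness and continuity, such a minimizer also exists at $\lambda^*$. There the minima on $D_b^F$ and $D^F$ are equal, contrary to the preceding paragraph.

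Finally, apply Lemma 4.1(a) to $q$ and $v=a$. We get a minimizer $y'=\chi_a+m\chi_c$ of $h_0$ on $D_a^F$, with $m\geq0$. Apply (M$^\natural$-EXC) in $D_a$ to $\chi_a+\chi_b$, $y'$ and the index $b$. For some $j\in\{c,0\}$,
$$h_0(\chi_a+\chi_b)+h_0(y')\ge h_0(\chi_a+\chi_j)+h_0(y'+\chi_b-\chi_j).$$
By (4.2), $y'+\chi_b-\chi_j$ is a point of $D_a^F$ with a smaller value than $y'$, a contradiction. ■

Let $N=\max\{|y|\mid y\in D\}$ and $B=\{y\in D\mid |y|=N\}$. We have $N\ge2$, since otherwise all points of $D$ would be mutually adjacent and $h$ would be M$^\natural$-convex by Lemma 2.1.

**Lemma 4.3** *The set $B$ contains every maximal element of $D$ and meets every $D_v$. Both $B$ and $D$ are connected.*

**Proof.** Under (H1), $D$ has a greatest element and the assertions on $B$ are clear. Assume (H2) or (H3).

We first show that $S=\{v\mid D_v=\{\chi_v\}\}$ is empty. As $N\ge2$, we have $S\ne V$. If $S\ne\emptyset$, the graph $G$ of Lemma 3.1(b) has an edge joining some $c\in S$ to some $b\notin S$. Lemma 4.1(b) gives $\chi_b\in D$, and (M2) in $D_b$ gives $a\in V$ with $d(a,b)<+\infty$. Since $d(a,c)=d(b,c)=+\infty$, the quadruple $(a,b\mid c,0)$ is bad. This contradicts Lemma 4.2.

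Since $\{0\}$ is a face, we can take $q\in L$ with all components so negative that every minimizer of $h[q]$, on $D$ or on any $D_v$, is maximal in $D$. Under (H3), perturb $q$ within $L$ to make $h[q]$ injective on $D$. This is possible because no difference of distinct points of $D$ is orthogonal to $L$. Fix a minimizer $y$ on $D$. By (SC$^1_L$), or by uniqueness, each $D_v$ has a minimizer $y^v\le y\vee\chi_v$ for this same $y$.

As $S=\emptyset$, the vector $y^v-\chi_v$ is nonzero, and it is at most $y$. Hence $y$ and $y^v$ are maximal elements of a common $D_u$. By (M2), all maximal elements of all the sets $D_v$ have size $|y|$, which must be $N$. By (M3), every point of $B\cap D_v$ is connected within $B$ to $y^v$, and $y^v$ is connected within $B$ to $y$. This proves the assertions on $B$.

In all three cases, each $D_v$ is connected and meets $B$. If $0\in D$, then $\chi_v\in D$ by Lemma 4.1(b). Thus $D$ is connected. ■

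We turn to quadruples with all entries in $V$. The first step of the next proof adapts the known derivation of four-element exchange from three-element exchange ([16]; see [12, Theorem 2.5]).

**Lemma 4.4** *If* (H1) *holds or $N\ge3$, then no quadruple in $V$ is bad.*

**Proof.** Let $(a,b\mid c,e)=(u_1,u_2\mid u_3,u_4)$ be bad, and put $\tau_i=h(\sum_{j\ne i}\chi_{u_j})$. We claim that
$$\tau_1=\tau_2=\tau_3=\tau_4=+\infty.\tag{4.4}$$
Let $\bar\imath$ be the position paired with $i$. By (M1) in $D_{u_{\bar\imath}}$, with $x=\chi_{u_{\bar\imath}}$, there is a position $j$ in the other pair with
$$\tau_j+d(u_j,u_{\bar\imath})\le\tau_i+d(u_i,u_{\bar\imath}).$$
If $\tau_i$ is finite, so is $\tau_j$, and iterating $i\mapsto j$ leads to a cycle of length two or four. Add the inequalities along the cycle and cancel the $\tau$'s. This shows that one of $d(a,c)+d(b,e)$ and $d(a,e)+d(b,c)$, or their average, is at most $d(a,b)+d(c,e)$. That contradicts badness, and (4.4) follows.

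Under (H1), apply (M$^\natural$-EXC) in $D_a$ to the greatest element of $D$, the point $\chi_a+\chi_b$ and the index $c$. We get $\chi_a+\chi_b+\chi_c\in D$, contrary to (4.4).

Now let $N\ge3$. In any nontrivial instance of (M1) for two points of $B$, the vector $x$ is nonnegative of size $N-2\geq1$, so both points lie in a common $D_v$. Hence the function equal to $0$ on $B$ and $+\infty$ elsewhere satisfies (M1). It is M$^\natural$-convex by Lemmas 2.1 and 4.3.

Some point of $B$ dominates $\chi_a+\chi_b$. Exchanging, if necessary, with a point of $B\cap D_c$, we find $y\in B$ that dominates $\chi_a+\chi_c$ or $\chi_b+\chi_c$. By symmetry assume the former. Apply (M$^\natural$-EXC) in $D_a$ to $y$, $\chi_a+\chi_b$ and $c$. It gives $\chi_a+\chi_b+\chi_c\in D$ or $\chi_a+\chi_c\in D$. By (4.4), $d(a,c)$ is therefore finite.

By (M2) in $D_a$, there is $s\in V$ with $\chi_a+\chi_b+\chi_s\in D$. Put $d'(u,v)=h(\chi_s+\chi_u+\chi_v)$ and $\kappa=d'(a,b)-d(a,b)$. For distinct positions $i,j,k$, apply (M1) in $D_{u_i}$ with $x=\chi_{u_i}$ and indices $0,u_j,u_k,s$. One of the three sums is infinite by (4.4), so the other two agree:
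$$d(u_i,u_j)+d'(u_i,u_k)=d(u_i,u_k)+d'(u_i,u_j).$$
Starting from $(a,b)$, this gives $d'=d+\kappa$ on $(a,c),(a,e),(b,c),(b,e)$. Since $d(a,c)$ is finite, it then gives the same on $(c,e)$. Thus (M1) fails in $D_s$ at $x=\chi_s$, a contradiction. ■

The remaining case is the only one that needs (N2). Prices directly test only those quadruples in which three entries form a face. A parity argument, in the spirit of Dunwoody's tracks on two-dimensional complexes [2], reaches the others.

**Lemma 4.5** *If* (N2) *holds and $N=2$, then no quadruple in $V$ is bad.*

**Proof.** We first prove:

$(*)$ A quadruple in $V$ is not bad if the entries in three of its positions form a face.

By symmetry, suppose that $(a,b\mid c,e)$ is bad and that $F=\{b,c,e\}$ is a face. Take $q$ as in (4.2). By Lemma 3.1(a), we may perturb $q$ so that the finite values $d_q(u,v)$, $u,v\in F$, are distinct for distinct unordered pairs. Let $w\in L$ attain its minimum exactly on $F$. This minimum is negative, as $0\notin F$.

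Add a large multiple of $w$ to $q$, which preserves (4.2). Since $N=2$, the function $h[q]$ now has a unique minimizer $y$, of size two and supported in $F$. Moreover, $d_q(a,b)<d_q(a,0)$ and $d_q(c,e)<d_q(c,0)$. By (4.2), either $y=2\chi_b$ or $y$ is supported in $\{c,e\}$.

In the first case, (4.1) for $v=c$ gives $y'\in\{\chi_c,\chi_b+\chi_c\}$, but $\chi_c+\chi_e$ is better than both. In the second case, (4.1) for $v=a$ gives $y'\in\{\chi_a,\chi_a+\chi_c,\chi_a+\chi_e\}$, but $\chi_a+\chi_b$ is better than all three. This proves $(*)$. By (N2), it applies to every quadruple with a repeated entry.

Now let $(a,b\mid c,e)$ be bad. We may assume that $d(a,c)$ is finite, for the following reason. Join $u,v\in V$ when $d(u,v)<+\infty$, allowing loops. By Lemma 4.3, this graph is connected and every vertex has a neighbor. If $c$ is joined to $a$ or $b$, we only need to relabel. Otherwise connectedness yields joined vertices $u,s$ such that $u$ is joined to $a$ or $b$ while $s$ is joined to neither. Then $(a,b\mid u,s)$ is bad, and we use it instead. By $(*)$, the four entries are distinct.

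Replacing $d(u,v)$ by $d(u,v)+r(u)+r(v)+\kappa$, for any $r\in\mathbf R^V$ and $\kappa\in\mathbf R$, does not change which quadruples are bad. We make two such replacements. Since $d(a,b)+d(c,e)<d(a,e)+d(b,c)$, a suitable multiple $r$ of $\chi_c$ achieves
$$d(a,b)<d(c,b),\qquad d(c,e)<d(a,e),$$
with $d(a,u)\ne d(c,u)$ for all $u\in V$ unless both values are infinite. Put
$$A=\{u\in V\mid d(a,u)<d(c,u)\},\qquad C=\{v\in V\mid d(c,v)<d(a,v)\}.$$
Then $b\in A$ and $e\in C$. By $(*)$, $d(c,c)+d(a,b)\ge d(a,c)+d(c,b)$, so $c\in A$. Likewise $a\in C$.

For the second replacement, take $r(u)=-\min\{d(a,u),d(c,u)\}$ on $A\cup C$, $r=0$ elsewhere, and $\kappa=d(a,c)$. Afterwards,
$$d(a,u)=0<d(c,u)\quad(u\in A),\qquad d(c,v)=0<d(a,v)\quad(v\in C).$$

Let $E=\{\{u,v\}\mid u\in A,\ v\in C,\ d(u,v)=0\}$. We check the hypothesis of Lemma 3.1(c). Let $\{u,v,s\}\subseteq V$ be a three-element face with $u\in A$, $v\in C$ and $d(u,v)=0$. Apply $(*)$ with fourth entry $a$, and then with fourth entry $c$. In each of the lists
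$$d(s,a),\qquad d(u,s)+d(v,a),\qquad d(v,s);\tag{4.5}$$
$$d(s,c),\qquad d(u,s),\qquad d(v,s)+d(u,c)\tag{4.6}$$
the minimum is attained at least twice.

If $s\notin A\cup C$, the first terms are infinite, so the other two terms agree in each list. As $d(v,a)$ and $d(u,c)$ are positive, this forces $d(u,s)=d(v,s)=+\infty$. Then $(u,v\mid s,s')$ is bad for any neighbor $s'$ of $s$, contrary to $(*)$.

If $s\in A$ and $d(v,s)\ne0$, then (4.5) gives $d(u,s)+d(v,a)=\min\{0,d(v,s)\}$. This makes $d(u,s)$ the unique minimum in (4.6), which is impossible. So $s\in A$ implies $d(v,s)=0$, and the face includes exactly two members of $E$. The case $s\in C$ is symmetric.

Thus Lemma 3.1(c) applies to the cycle $c,b,e,a,c$. We have $\{a,c\}\in E$. The pairs $\{c,b\}\subseteq A$ and $\{e,a\}\subseteq C$ are not in $E$. Nor is $\{b,e\}$, since badness gives
$$d(b,e)=d(a,c)+d(b,e)>d(a,b)+d(c,e)=0.$$
The cycle therefore contains exactly one member of $E$, a contradiction. ■

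It remains to treat the index $0$. We do so by moving a violation along the graph $G$.

**Lemma 4.6** *No quadruple in $V_0$ is bad.*

**Proof.** Lemmas 4.4 and 4.5 exclude quadruples in $V$, and Lemma 4.2 excludes $(a,b\mid0,0)$. Fix $a,b\in V$ with $d(a,b)<+\infty$, and let $K$ be the set of $c\in V$ for which $(a,b\mid c,0)$ is bad. We must show that $K=\emptyset$. Since $a\notin K$ and $G$ is connected, it suffices to prove that every neighbor $s$ in $G$ of an element $c\in K$ belongs to $K$.

Write $\delta(v)=d(v,0)$. Then $\delta(c)$ is finite and
$$d(a,b)+\delta(c)<d(a,c)+\delta(b),\tag{4.7}$$
$$d(a,b)+\delta(c)<d(b,c)+\delta(a).\tag{4.8}$$
Put $P=d(a,s)+d(b,c)$, $Q=d(b,s)+d(a,c)$ and $R=d(a,b)+d(c,s)$. As no quadruple in $V$ is bad, $R\ge\min\{P,Q\}$.

If $d(a,s)=d(b,s)=+\infty$, then $d(c,s)=+\infty$. Lemma 4.1(b) shows that $\delta(s)$ is finite, and so $s\in K$.

Otherwise, interchanging $a$ and $b$ if necessary, we may assume that $d(a,s)$ is finite and $P\le Q$. Then $P\le R$. Adding $d(a,s)$ to (4.8) and cancelling $d(a,b)$, we get $d(a,s)+\delta(c)<d(c,s)+\delta(a)$. By Lemma 4.2, $(a,s\mid c,0)$ is not bad, so
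$$d(a,c)+\delta(s)\le d(a,s)+\delta(c)<+\infty.\tag{4.9}$$
Adding (4.7) and (4.9) gives $d(a,b)+\delta(s)<d(a,s)+\delta(b)$. Adding (4.8) and (4.9), and using $P\le Q$, gives $d(a,b)+\delta(s)<d(b,s)+\delta(a)$. Hence $s\in K$. ■

These lemmas combine to give the main theorem.

**Theorem 4.1** *Let $L\subseteq\mathbf R^V$ be a linear subspace, and let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ have a nonempty effective domain that is bounded below. Suppose that $L$ satisfies* (N2), *or that $L$ satisfies* (N1) *and $\mathrm{dom}f$ has a least element. Then* (a) *and* (b) *below are equivalent. If, in addition, $\mathrm{dom}f$ has a least element or $L^\perp\cap\mathbf Z^V=\{0\}$, then all three are equivalent:*

(a) *$f$ is M$^\natural$-convex;*

(b) (SC$^1_L$) *holds;*

(c) (SC$^2_L$) *holds.*

**Proof.** By Theorem 2.2, (a) implies (b) and (c). Each claimed converse falls under (H1), (H2) or (H3). If it failed, we would obtain the function $h$ above, which is not M$^\natural$-convex. Its domain is connected by Lemma 4.3.

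Consider an instance of (M1) for $h$ with a finite left side and $\{a,b\}\cap\{c,e\}=\emptyset$. The vector $x$ is the componentwise minimum of two points of $D$, so $x\ge0$. If $x\ne0$, the inequality holds because both points lie in some $D_v$. If $x=0$, it holds by Lemma 4.6. Lemma 2.1 now shows that $h$ is M$^\natural$-convex, a contradiction. ■

Example 3.2 shows that the additional hypothesis for (c) cannot be omitted. To state the optimal dimensions, fix $i\in\{1,2\}$. Say that $L$ *tests* a class of functions if every member of the class satisfying (SC$^i_L$) is M$^\natural$-convex.

**Theorem 4.2** *The following statements hold for both $i=1$ and $i=2$.*

(1) *Let $n\ge3$. A subspace $L$ tests the functions whose effective domain has a least element if and only if it satisfies* (N1). *The same criterion holds for the class of real-valued functions on $\{0,1\}^V$. The smallest dimension of such a space is three.*

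(2) *Let $n\ge7$. The smallest dimension of a subspace that tests all functions with effective domain bounded below is four. The same is true for the class of all set functions.*

**Proof.** (1) The criterion follows from Theorem 4.1 and Example 3.3. Under (N1), the vertex $0$ of $\Pi$ has $n\ge3$ neighbors, so $\dim L\ge3$. The space $L_3$ of Example 3.1 attains this bound.

(2) Theorem 4.1 applies to $L_4$, with rationally independent $t_v$ when $i=2$. Example 3.4 excludes every smaller dimension. ■

For arbitrary domains bounded below, we do not claim that (N2) is necessary. We also leave open whether the smallest dimension for that class is three or four when $4\le n\le6$.
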